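\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\BA}{\mathsf{BA}}
\newcommand{\GEQ}{\mathsf{GEQ}}
\newcommand{\RM}{\mathsf{RM}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\Reg}{Reg}

\title{Approachability and Gradient Equilibrium Have\\ the Same Minimax Rate in Every Geometry}
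\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Haghtalab, Jordan, and Tibshirani proved that Blackwell approachability and gradient equilibrium (GEQ) reduce to one another when payoffs and errors are measured in the Euclidean norm. Their reduction lifts a general target to a cone, and they asked whether this step can be avoided.

We give a reduction that needs no lifting and applies in every geometry, that is, for any norm bounding the payoffs and any norm measuring the error. It shows that the two minimax errors are within a factor of $2$, which is optimal. We then determine their common rate up to universal constants, in every geometry and at every horizon, in terms of regret on a hyperplane section of the payoff set. This rate can be smaller than the minimax regret of the same geometry by a factor of order $\sqrt T$. Thus GEQ always captures the worst-case difficulty of approachability, and regret does not. Finally, the ratio of the two minimax errors tends to $1$ when the payoff set is an ellipsoid or is planar. In the plane, both are asymptotic to $\sqrt{T\area(K)/\area(D)}$, where $K$ and $D$ are the two unit balls.
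\end{abstract}

\section{Introduction}\label{sec:intro}
Reductions allow an algorithm built for one online learning problem to be reused for another. A central example is the equivalence between approachability \citep{blackwell} and regret minimization, due to \citet{abh}. A reduction transfers guarantees, but it need not transfer \emph{optimal} guarantees \citep{dann}. Two frameworks can therefore be equivalent without being equally hard.

Gradient equilibrium (GEQ), introduced by \citet{ajt}, asks for decisions $\theta_t\in\R^d$ such that the observed subgradients satisfy
\[
\frac1T\sum_{t=1}^T g_t(\theta_t)\to0 .
\]
\citet{lee} showed that GEQ and Blackwell approachability (BA) reduce to one another. In the harder direction, they solve a BA problem with a conic target using a GEQ oracle, at $3$ times the oracle's error after rescaling its inputs. A general convex target is first lifted to a cone in $\R^{d+1}$, which raises this factor to $6\sqrt{10}$. Their theorem leaves three questions.
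\begin{itemize}
\item \textbf{General targets.} Can the conic lift be avoided? \citet{lee} pose this as an open problem.
\item \textbf{General geometries.} Their reduction is Euclidean. In that setting BA, GEQ, and regret minimization (RM) all have cumulative error of order $L\sqrt T$ for $d\ge2$, where $L$ bounds the payoffs. Does the equivalence hold for other norms, with no loss that depends on the dimension?
\item \textbf{The optimal rate.} If so, what is the common rate, and is it also the rate of RM?
\end{itemize}

\paragraph{Contributions.}
We answer all three questions. A \emph{geometry} is a pair $(K,D)$ of origin-symmetric convex bodies in $\R^d$. Payoffs and gradients lie in $K$, and error is measured in the norm $\|\cdot\|$ with unit ball $D$. Let $\BA_T$ and $\GEQ_T$ be the worst-case minimax cumulative errors in this geometry. Let $\RM_T(C)$ be the minimax regret over the dual unit ball against vectors in $C$. Write $\rad(C)=\max_{x\in C}\|x\|$ and $L=\rad(K)$.
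\begin{itemize}
\item \textbf{Reducing BA to GEQ in every geometry.} In Section~\ref{sec:red}, we give a black-box reduction for every closed convex target that changes neither the dimension nor the geometry. It yields
\[
\GEQ_T\le\BA_T\le2\,\GEQ_T ,
\]
and the factor $2$ is optimal for every $T$ (Theorem~\ref{thm:red}).

\item \textbf{The common minimax rate.} In Section~\ref{sec:rate}, we prove that for $d\ge2$,
\[
\BA_T\;\asymp\;\GEQ_T\;\asymp\;\inf_{H}\Big\{L+\sqrt{L\,\rad(K\cap H)\,T}+\RM_T(K\cap H)\Big\},
\]
where $H$ ranges over hyperplanes through the origin (Theorem~\ref{thm:rate}). The implied constants do not depend on $K$, $D$, $d$, or $T$. An explicit algorithm attains the upper bound.

\item \textbf{Equality of leading constants.} In Section~\ref{sec:sharp}, we show that $\BA_T/\GEQ_T\to1$ if $K$ is an ellipsoid and $d\ge2$, whatever the error norm. This covers the payoff assumption of \citet{lee}. The same holds in every planar geometry, where we also compute the leading constant (Theorem~\ref{thm:sharp}).

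\item \textbf{Applications.} In Section~\ref{sec:app}, we deduce that $\RM_T(K)\asymp\GEQ_T+L\sqrt T$. For example, take Euclidean error and an ellipsoid $K$ with semi-axes $\lambda_1\ge\lambda_2\ge\cdots$. Then BA and GEQ have rate $\lambda_1+\sqrt{\lambda_1\lambda_2T}$, while RM has rate $\lambda_1\sqrt T$.
\end{itemize}

\paragraph{Technical overview.}
In the worst case, GEQ is a game in which the Learner names a halfspace through the origin and Nature takes a step in that halfspace. We turn BA into this game by subtracting from each payoff a support point of a truncated target.

The game is easier than RM because the normal vector of the halfspace may have any length at no cost. The Learner can therefore confine one coordinate with a logarithmic barrier and leave the others to a regret minimizer. If the other coordinates have scale $\lambda$, then holding the first within $mL$ causes a drift of only $O(\lambda/m)$ per round in the others. Balancing the two gives $\sqrt{L\lambda T}$. Nature can force this much by always stepping along the tangent to a parabola.

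For the leading constants, we place both minimax errors between the values of two recursions. Both recursions have curvature flows as scaling limits, and a variance inequality compares their speeds. In the plane, the flow removes area at the constant rate $\area(K)$.

\subsection{Related work}
\paragraph{Reductions for approachability.}
Our starting point is \citet{lee}, and the direction from GEQ to BA is theirs. \citet{shimkin} removed the conic lift from the reduction of \citet{abh} by using support functions. \citet{bernstein} steer payoffs toward a sequence of points chosen in the target. Section~\ref{sec:red} borrows both ideas. Upper bounds for approachability in general norms appear in \citet{rst11} and \citet{kwon21,kwon26}. They are based on martingale or regret bounds over the whole payoff set, and such bounds are at least of order $L\sqrt T$. \citet{dann} showed that the reduction to RM can lose the optimal rate on individual instances. We show that it can do so even for the hardest instance of a geometry, and we determine by how much.

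\paragraph{Gradient equilibrium.}
\citet{ajt} found that gradient descent has bounded cumulative error in one dimension, and error of order $\sqrt T$ in higher dimensions. Theorem~\ref{thm:rate} describes the transition between these regimes for optimal algorithms. \citet{ramalingam} obtain group-conditional coverage from regularized no-regret algorithms. \citet{zhang} extend the Euclidean connection with approachability to constrained decisions and locally constrained adversaries, and \citet{romano} analyze momentum methods. We know of no earlier characterization of the minimax rate in general geometries.

\paragraph{Balancing games and curvature flows.}
Stepping along tangents goes back to the balancing game of \citet{spencer}. \citet{kohn} showed that this game converges to motion by curvature. \citet{larsson} relate curvature flows to martingale exit times, and \citet{guillen} relate them to online vector balancing with a non-Euclidean error norm. The scaling limit in Section~\ref{sec:sharp} follows this line of work and uses the method of \citet{barles}. What we add is that the same flow also bounds approachability from above, uniformly over all convex targets.

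\section{Models and Preliminaries}\label{sec:prelim}
\paragraph{Notation.}
Fix a geometry $(K,D)$, and let $D^*$ be the unit ball of the norm dual to $\|\cdot\|$. For a closed convex set $S$, we write $\sigma_S$ for its support function, $N_S(s)$ for its normal cone at $s$, and $\dist(x,S)=\inf_{s\in S}\|x-s\|$. The polar of a cone $S$ is $S^\circ$. The symbol $\asymp$ hides universal constants only. All errors are cumulative; dividing by $T$ gives the time-averaged errors of \citet{lee}. As in that paper, strategies are deterministic functions of the vectors observed so far, so Nature may be assumed to react to the current decision. Strategies may depend on $T$. We reserve the label ``Proposition'' for quoted results.

\subsection{Blackwell Approachability}
A BA problem consists of nonempty action sets $A,B$, a payoff $f:A\times B\to\R^d$, and a target $S$. In round $t$, the Learner plays $a_t$, Nature plays $b_t$, and $f_t=f(a_t,b_t)$ is revealed.

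\begin{assumption}\label{as:ba}
The payoff takes values in $K$, and $S$ is nonempty, closed, and convex. Blackwell's condition holds: there is a \emph{halfspace oracle} $\mathcal O:\R^d\to A$ with $\ip{u}{f(\mathcal O(u),b)}\le\sigma_S(u)$ for all $u$ and $b$.
\end{assumption}

\begin{definition}[Minimax BA error]
With the first supremum taken over all problems satisfying Assumption~\ref{as:ba},
\[
\BA_T=\sup_{(A,B,f,S)}\ \inf_{\text{strategies}}\ \sup_{b_1,\dots,b_T}\ \dist\Big(\sum_{t=1}^Tf_t,\ TS\Big).
\]
\end{definition}

\subsection{Gradient Equilibrium}
A GEQ problem is a class $\mathcal G$ of vector fields on $\R^d$. In round $t$, the Learner plays $\theta_t\in\R^d$, Nature picks a field in $\mathcal G$, and its value $g_t$ at $\theta_t$ is revealed. The error is $\|\sum_{t\le T}g_t\|$. Let $\mathcal G_h$ be the class of all $(h,0)$-restorative fields with values in $K$, that is, those with $\ip{\theta}{g(\theta)}\ge0$ whenever $\|\theta\|_2\ge h$.

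\begin{definition}[Minimax GEQ error]
$\GEQ_T$ is the infimum, over strategies, of the worst-case error on $\mathcal G_0$.
\end{definition}

Let $\mathcal G_{\rm hinge}$ consist of the fields $\theta\mapsto k\,\mathbf 1\{\ip{k}{\theta}\ge0\}$ for $k\in K$. These are subgradients of the convex losses $\max\{0,\ip k\theta\}$.

\begin{lemma}\label{lem:game}
Under both $\mathcal G_0$ and $\mathcal G_{\rm hinge}$, the responses available to Nature at $\theta_t$ are exactly the vectors $g_t$ with
\begin{equation}\label{eq:legal}
g_t\in K,\qquad\ip{\theta_t}{g_t}\ge0 .
\end{equation}
For every $h\ge0$, the minimax error on $\mathcal G_h$ equals $\GEQ_T$. Moreover, $\GEQ_T\le\BA_T$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Every field in $\mathcal G_0$ satisfies \eqref{eq:legal}. Conversely, a vector $g_t$ satisfying \eqref{eq:legal} is the value at $\theta_t$ of the hinge field with $k=g_t$, and $\mathcal G_{\rm hinge}\subseteq\mathcal G_0$. For the second claim, $\mathcal G_0\subseteq\mathcal G_h$, while scaling each nonzero decision to Euclidean length at least $h$ enforces \eqref{eq:legal} under $\mathcal G_h$. The last claim is the observation of \citet{lee} that $A=\R^d$, $B=\mathcal G_0$, $f(\theta,g)=-g(\theta)$, $S=\{0\}$ is a BA problem, here with $\mathcal O(u)=u$.
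\end{proof}

We call responses satisfying \eqref{eq:legal} \emph{legal}. For each $v\in K$, at least one of $\pm v$ is legal. If $h$ is unknown, the restart scheme in Appendix~B of \citet{lee} applies in any norm, since its analysis uses only the triangle inequality. It adds a term independent of $T$.

\subsection{Regret Minimization}
Let $C\subseteq K$ be compact, convex, and symmetric. In round $t$, the Learner plays $w_t\in D^*$ and then sees a gain vector $z_t\in C$. Its regret is
\[
\Reg_T=\max_{w\in D^*}\sum_{t=1}^T\ip{w-w_t}{z_t}=\Big\|\sum_{t=1}^Tz_t\Big\|-\sum_{t=1}^T\ip{w_t}{z_t}.
\]
We write $\RM_T(C)$ for the minimax value. For the target $\{0\}$, the reduction of \citet{abh} produces this problem with $C=K$.

\section{Reducing Approachability to GEQ in Every Geometry}\label{sec:red}
Given the oracle's decision $\theta_t$, we want a point $s_t\in S$ and an action that together force $\ip{\theta_t}{s_t-f_t}\ge0$. A support point of $S$ would do, but it may be far away or may not exist. Algorithm~\ref{alg:red} instead takes a support point of $S\cap\kappa K$. It passes to the halfspace oracle only the part of $\theta_t$ that is normal to $S$.

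\begin{algorithm}[ht]
\caption{BA from a GEQ oracle, without lifting}\label{alg:red}
\begin{algorithmic}[1]
\REQUIRE Target $S$, halfspace oracle $\mathcal O$, GEQ oracle, and $\kappa>1$
\FOR{$t=1,2,\dots$}
\STATE Receive $\theta_t$ from the GEQ oracle
\STATE Choose $s_t$ maximizing $\ip{\theta_t}{s}$ over $s\in S\cap\kappa K$
\STATE Write $\theta_t=u_t+n_t$ with $u_t\in N_S(s_t)$ and $n_t\in N_{\kappa K}(s_t)$
\STATE Play $a_t=\mathcal O(u_t)$ and observe $f_t$
\STATE Return $g_t=(s_t-f_t)/(1+\kappa)$ to the GEQ oracle
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:red}
Under Assumption~\ref{as:ba}, Algorithm~\ref{alg:red} is well defined, every $g_t$ is legal, and for every finite nonempty set $I$ of rounds,
\begin{equation}\label{eq:path}
\dist\Big(\sum_{t\in I}f_t,\ |I|\,S\Big)\le(1+\kappa)\Big\|\sum_{t\in I}g_t\Big\| .
\end{equation}
Consequently, $\GEQ_T\le\BA_T\le2\,\GEQ_T$ in every geometry. For each $T$, no constant smaller than $2$ works for all geometries.
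\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
If $S$ and $K$ were disjoint, strict separation would give $u$ with $\ip uf>\sigma_S(u)$ for all $f\in K$, contradicting Blackwell's condition. So $S$ meets $K$, which lies in the interior of $\kappa K$. Hence $s_t$ exists, and the relative interiors of $S$ and $\kappa K$ intersect. Under this condition, the normal cone of the intersection is the sum of the normal cones \citep[Corollary~23.8.1]{rock}. Since $\theta_t\in N_{S\cap\kappa K}(s_t)$, the decomposition in Line~4 exists.

Because $u_t\in N_S(s_t)$, the halfspace oracle gives $\ip{u_t}{f_t}\le\sigma_S(u_t)=\ip{u_t}{s_t}$. Because $f_t\in\kappa K$, we also have $\ip{n_t}{f_t}\le\ip{n_t}{s_t}$. Adding these gives $\ip{\theta_t}{g_t}\ge0$. Also $s_t-f_t\in(1+\kappa)K$, so $g_t$ is legal.

Convexity gives $\sum_{t\in I}s_t\in|I|S$, which proves \eqref{eq:path}. By Lemma~\ref{lem:game}, $\GEQ_T\le\BA_T\le(1+\kappa)\GEQ_T$, and we let $\kappa\downarrow1$.

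For optimality, let $K=D$ be the $\ell_1$ ball in dimension $d>T$. Let $A=\{1,\dots,d\}$, $f(i,b)=e_i$, and $S=\{(1/d,\dots,1/d)\}$. Playing a smallest coordinate of $u$ is a halfspace oracle. The coordinates of $\sum_tf_t-T(1/d,\dots,1/d)$ sum to zero, and at least $d-T$ of them equal $-T/d$. Hence $\BA_T\ge2T(1-T/d)$, whereas $\GEQ_T\le T$. Now let $d\to\infty$.
\end{proof}

\begin{remark}
The reduction does not use $D$, so \eqref{eq:path} holds for all norms and all time intervals simultaneously. By Lemma~\ref{lem:game}, the oracle only needs a guarantee for subgradients of convex losses. Lines~3 and~4 amount to one convex program and its multipliers.
\end{remark}

\begin{remark}
For a Euclidean ball $K$ and a conic target, the factor $3$ of \citet{lee} can be lowered to $1$. Use the Moreau decomposition $\theta_t=u_t+n_t$, with $u_t\in S^\circ$, $n_t\in S$, and $\ip{u_t}{n_t}=0$. Play $\mathcal O(u_t)$, let $s_t\in S$ be the Euclidean projection of $f_t$ onto the ray $\R_+n_t$, and return $g_t=s_t-f_t$. Then $\|g_t\|_2\le\|f_t\|_2$, $\ip{n_t}{g_t}\ge0$, and $\ip{u_t}{g_t}=-\ip{u_t}{f_t}\ge0$. So $g_t$ is legal and \eqref{eq:path} holds with factor $1$. \citet{cutkosky} uses a similar correction for constrained regret minimization.
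\end{remark}

\section{The Common Minimax Rate}\label{sec:rate}
From now on, $d\ge2$. Define
\[
\Psi_T=\inf_H\Big\{L+\sqrt{L\,\rad(K\cap H)\,T}+\RM_T(K\cap H)\Big\},
\]
where $H$ ranges over hyperplanes through the origin.

\begin{theorem}\label{thm:rate}
In every geometry and for every $T\ge1$,
\[
\tfrac1{19}\Psi_T\le\GEQ_T\le8\,\Psi_T,\qquad\tfrac1{19}\Psi_T\le\BA_T\le16\,\Psi_T .
\]
\end{theorem}

In the GEQ game we write $f_t=-g_t$, so that legality means $f_t\in K$ and $\ip{\theta_t}{f_t}\le0$.

\subsection{Upper Bound: Reducing GEQ to Regret on a Hyperplane}
For $m\ge4$, define the barrier
\[
\phi(Y)=-|Y|-m\log(1-|Y|/m),\qquad|Y|<m .
\]
It is even, twice continuously differentiable, and increasing in $|Y|$, with
\[
\phi(0)=0,\qquad\phi'(Y)=\frac{Y}{m-|Y|},\qquad\phi''(Y)=\frac{m}{(m-|Y|)^2}.
\]
Its curvature is unbounded. However, where the curvature is large, the slope is large enough to forbid long outward steps.

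\begin{lemma}\label{lem:barrier}
Let $|Y|<m$ and $p=\phi'(Y)$. If $y,c\in[-1,1]$ and $py+c\le0$, then $|Y+y|<m$ and
\[
\phi(Y+y)+c\le\phi(Y)+8/m .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Put $\Delta=m-|Y|$, so that $1+|p|=m/\Delta$. Consider any $y'$ with $|y'|\le1$ and $|py'|\le1$. Then $|y'|\le2/(1+|p|)=2\Delta/m\le\Delta/2$. Thus $|Y+y'|<m$, and $\phi''\le4m/\Delta^2$ between $Y$ and $Y+y'$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\phi(Y+y')\le\phi(Y)+py'+\frac12\cdot\frac{4m}{\Delta^2}\cdot\frac{4\Delta^2}{m^2}=\phi(Y)+py'+\frac8m .
\end{equation}
If $|py|\le1$, take $y'=y$ and use $py+c\le0$.

Otherwise $py<-1$, because $py\le-c\le1$. Then $|p|>1$, so $|Y|>m/2\ge2$. Take $y'=-1/p$. Both $y$ and $y'$ have the sign opposite to $Y$, and $|y'|<|y|\le1<|Y|$. Hence $|Y+y|\le|Y+y'|$, and \eqref{eq:taylor} gives $\phi(Y+y)\le\phi(Y)-1+8/m$. The claim follows from $c\le1$.
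\end{proof}

Fix a hyperplane $H=\xi^\perp$ and put $\lambda=\rad(K\cap H)>0$. Scale $\xi$ so that $\max_{f\in K}\ip\xi f=1$, and let $v\in K$ attain this maximum. Every $f\in K$ then decomposes as
\begin{equation}\label{eq:split}
f=yv+2z,\qquad y=\ip\xi f\in[-1,1],\qquad z=\tfrac12(f-yv)\in K\cap H .
\end{equation}

\begin{algorithm}[ht]
\caption{GEQ from an RM oracle on a hyperplane}\label{alg:barrier}
\begin{algorithmic}[1]
\REQUIRE $\xi,v,\lambda$ as above, horizon $T$, and an RM oracle for gains in $K\cap H$
\STATE Set $m=4+4\sqrt{\lambda T/L}$ and $Y_0=0$
\FOR{$t=1,\dots,T$}
\STATE Receive $w_t\in D^*$ from the RM oracle
\STATE Play $\theta_t=\phi'(Y_{t-1})\,\xi+(w_t-\ip{w_t}{v}\xi)/(2\lambda)$
\STATE Observe $f_t=-g_t$ and write $f_t=y_tv+2z_t$ as in \eqref{eq:split}
\STATE Set $Y_t=Y_{t-1}+y_t$ and return $z_t$ to the RM oracle
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:upper}
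Let $\Reg_T$ be the regret of the oracle in Algorithm~\ref{alg:barrier}. Against any legal responses,
\[
\Big\|\sum_{t=1}^Tg_t\Big\|\le4L+8\sqrt{L\lambda T}+2\Reg_T .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Put $c_t=\ip{w_t}{z_t}/\lambda\in[-1,1]$. Legality gives
\[
0\ge\ip{\theta_t}{f_t}=\phi'(Y_{t-1})\,y_t+c_t .
\]
By Lemma~\ref{lem:barrier} and induction, $|Y_t|<m$ in every round, so the algorithm is well defined. Summing the inequality of that lemma and using $\phi\ge0$ gives $\sum_tc_t\le8T/m$. Since $\|\sum_tz_t\|=\Reg_T+\lambda\sum_tc_t$,
\[
\Big\|\sum_tf_t\Big\|\le|Y_T|\,\|v\|+2\Big\|\sum_tz_t\Big\|\le Lm+\frac{16\lambda T}{m}+2\Reg_T .
\]
Finally, $Lm=4L+4\sqrt{L\lambda T}$ and $16\lambda T/m\le4\sqrt{L\lambda T}$.
\end{proof}

\subsection{Lower Bound: One Hyperplane Certifies All Three Terms}
Choose $v\in K$ with $\|v\|=L$. By duality there is $\xi$ with $\ip\xi v=1$ and $L\xi\in D^*$. Let $H=\xi^\perp$ and $\lambda=\rad(K\cap H)\in(0,L]$. Let $Px=x-\ip\xi xv$ be the projection onto $H$ along $v$. For all $x$,
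\begin{equation}\label{eq:proj}
L|\ip\xi x|\le\|x\|,\qquad\|Px\|\le2\|x\| .
\end{equation}

\begin{lemma}\label{lem:lower}
For this hyperplane,
\[
L\le\GEQ_T,\qquad\sqrt{L\lambda T}\le6\,\GEQ_T,\qquad\RM_T(K\cap H)\le12\,\GEQ_T .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
For the first bound, Nature plays a legal choice of $\pm v$ once, and $0$ afterward.

For the second, choose $e\in K\cap H$ with $\|e\|=\lambda$, and put $a=\frac12\sqrt{\lambda T/L}$. Note that $a^2\le T/4$. Nature keeps the running sum of the $f_t$ in the form $\frac12(\alpha v+\beta e)$, starting from $\alpha=\beta=0$. While $|\alpha|\le a$, it plays a legal choice of
\[
f_t=\pm\tfrac12\big(v-(\alpha/a)\,e\big)\in K .
\]
Once $|\alpha|>a$, it plays $0$. Each nonzero move adds $\pm(1,-\alpha/a)$ to $(\alpha,\beta)$. For either sign, this increases $\alpha^2+2a\beta$ by exactly $1$.

If $|\alpha|>a$ at the end, then by \eqref{eq:proj} the error is at least $La/2=\frac14\sqrt{L\lambda T}$. Otherwise all $T$ moves were nonzero, so $\beta=(T-\alpha^2)/(2a)\ge3T/(8a)$. By \eqref{eq:proj}, the error is then at least $\lambda\beta/4\ge\frac3{16}\sqrt{L\lambda T}$. Both constants exceed $1/6$.

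For the third bound, we use the conic encoding of regret from \citet{abh}, with the direction $v$ in the role of the extra coordinate. Define
\[
q(x)=\|Px\|+L\ip\xi x,\qquad Q=\{P^\top w+L\xi:w\in D^*\}.
\]
Then $q=\sigma_Q$, and $q$ is $3$-Lipschitz by \eqref{eq:proj}. Consider the BA problem
\[
A=D^*,\qquad B=K\cap H,\qquad f(w,z)=\frac12\Big(z-\frac{\ip wz}{L}\,v\Big),\qquad S=\{x:q(x)\le0\}.
\]
Its payoffs lie in $K$ because $|\ip wz|\le L$. The set $Q$ is compact and convex, and each of its elements has inner product $L$ with $v$. So the cone $\R_+Q$ is closed, and it equals $S^\circ$. If $u$ is a nonnegative multiple of $P^\top w+L\xi$, the action $w$ gives $\ip u{f(w,z)}=0$ for all $z\in B$. If $u\notin S^\circ$, then $\sigma_S(u)=\infty$ and any action will do. Thus Assumption~\ref{as:ba} holds.

A strategy for this problem is an RM strategy for gains in $K\cap H$, and
\[
\Reg_T=2\,q\Big(\sum_tf_t\Big)\le6\,\dist\Big(\sum_tf_t,\ S\Big).
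\]
Since $TS=S$, Theorem~\ref{thm:red} gives $\RM_T(K\cap H)\le6\,\BA_T\le12\,\GEQ_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Lemma~\ref{lem:upper} holds for every hyperplane and every RM oracle, so $\GEQ_T\le8\Psi_T$. Adding the three bounds of Lemma~\ref{lem:lower} gives $\Psi_T\le19\,\GEQ_T$. The bounds on $\BA_T$ follow from Theorem~\ref{thm:red}.
\end{proof}

\section{Equality of Leading Constants}\label{sec:sharp}
The example showing that the factor $2$ is optimal has $d\gg T$. We now fix the geometry and let $T$ grow.

\begin{theorem}\label{thm:sharp}
In every geometry, $\limsup_{T\to\infty}\BA_T/\GEQ_T\le\sqrt2$. If $K$ is an ellipsoid or $d=2$, then $\BA_T/\sqrt T$ and $\GEQ_T/\sqrt T$ converge to the same positive limit. For $d=2$,
\[
\lim_{T\to\infty}\frac{\BA_T}{\sqrt T}=\lim_{T\to\infty}\frac{\GEQ_T}{\sqrt T}=\sqrt{\frac{\area(K)}{\area(D)}} .
\]
\end{theorem}

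Set $c_K=1$ if $K$ is an ellipsoid or $d=2$, and $c_K=2$ otherwise.

\subsection{Two Recursions}
For $\eps>0$ and continuous $\psi:\R^d\to\R$, define
\[
\Gamma_\eps\psi(x)=\max_{v\in K}\min_\pm\psi(x\pm\eps v),\qquad
\bar\Gamma_\eps\psi(x)=\sup_X\,\min\psi\big(x+\eps(X-\E X)\big).
\]
Here $X$ ranges over finitely supported random vectors in $K$, and the last minimum is over the support of $X$. The first operator is that of the balancing game \citep{spencer,kohn}. Both operators are monotone and commute with translations, with adding constants, and with multiplication by positive scalars. In particular, they preserve Lipschitz bounds. Also $\psi\le\Gamma_\eps\psi\le\bar\Gamma_\eps\psi$. Write $\psi_0=\|\cdot\|$.

\begin{lemma}\label{lem:sandwich}
For all $\eps>0$ and $T\ge1$, \ $\Gamma_\eps^T\psi_0(0)\le\eps\,\GEQ_T\le\eps\,\BA_T\le\bar\Gamma_\eps^T\psi_0(0)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
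By homogeneity of $\psi_0$, we may take $\eps=1$. For the first inequality, Nature finds a maximizing $v$ in the recursion at the current sum and plays a legal choice of $\pm v$. Then $\Gamma_1^{T-t}\psi_0(\sum_{i\le t}g_i)$ never decreases with $t$. The second inequality is part of Lemma~\ref{lem:game}.

For the third, fix a BA problem, put $\psi_n=\bar\Gamma_1^n\psi_0$, and let $r>\psi_T(0)$. The Learner maintains points $s_1,\dots,s_t\in S$ such that $x_t=\sum_{i\le t}(f_i-s_i)$ satisfies $\psi_{T-t}(x_t)<r$. This holds at $t=0$. Given that it holds at $t<T$, consider the compact set
\[
E=\{f\in K:\ \psi_{T-t-1}(x_t+f-s)\ge r\text{ for all }s\in S\}.
\]
If the convex hull of $E$ met $S$, some finitely supported $X$ in $E$ would have $\E X\in S$. This would give $\psi_{T-t}(x_t)\ge r$, a contradiction. By strict separation, there is therefore $u$ with $\ip uf>\sigma_S(u)$ for all $f\in E$. Playing $\mathcal O(u)$ forces $f_{t+1}\notin E$, which supplies $s_{t+1}$. At the end, the error is at most $\|x_T\|<r$.
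\end{proof}

\subsection{Comparing the Scaling Limits}
For $p\in\R^d$ and a symmetric matrix $M$, let
\[
F(p,M)=\tfrac12\max\{v^\top Mv:\ v\in K,\ \ip pv=0\}\ \ge0 .
\]
The next lemma bounds what Nature gains from the off-center steps allowed by $\bar\Gamma_\eps$.

\begin{lemma}\label{lem:var}
Let $X$ be a random vector in $K$ and $Z=X-\E X$. Suppose $\ip pZ=0$ almost surely, where $p=0$ is allowed. Then $\frac12\E[Z^\top MZ]\le c_KF(p,M)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Put $\mu=2F(p,M)$. If $X'$ is an independent copy of $X$, then $U=(X-X')/2$ lies in $K\cap p^\perp$. Hence $\E[Z^\top MZ]=2\E[U^\top MU]\le2\mu$, which is the general case.

If $K$ is an ellipsoid, change coordinates so that it is the Euclidean unit ball. Then $z^\top Mz\le\mu\|z\|_2^2$ on $p^\perp$, and $\E\|Z\|_2^2\le\E\|X\|_2^2\le1$.

If $d=2$ and $p\ne0$, write $K\cap p^\perp=[-v,v]$ and $Z=\zeta v$. Since $U\in[-v,v]$, the mean-zero variable $\zeta$ lies in an interval of length $2$. So $\E\zeta^2\le1$, and $\E[Z^\top MZ]=\E[\zeta^2]\,v^\top Mv\le\mu$.

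Finally, let $d=2$ and $p=0$. It suffices to find a positive semidefinite $M'\succeq M$ with $v^\top M'v\le\mu$ on $K$, because then
\[
\E[Z^\top MZ]\le\E[Z^\top M'Z]\le\E[X^\top M'X]\le\mu .
\]
If $M$ is semidefinite, take $M'=M$ or $M'=0$. Otherwise, choose coordinates in which $v^\top Mv=v_1v_2$, and note that $\mu>0$. The open convex set $\Omega=\{v:v_1>0,\ v_1v_2>\mu\}$ is disjoint from $K$. So for some $(a,b)\ne0$,
\[
0<\max_{v\in K}(av_1+bv_2)\le\inf_{v\in\Omega}(av_1+bv_2).
\]
Positivity of the infimum forces $a,b>0$, and the infimum then equals $2\sqrt{ab\mu}$. Since $K$ is symmetric, the form $v^\top M'v=(av_1+bv_2)^2/(4ab)\ge v_1v_2$ is at most $\mu$ on $K$.
\end{proof}

The limiting equation is
\begin{equation}\label{eq:pde}
\partial_\tau V=F(\nabla V,\nabla^2V).
\end{equation}
The function $F$ is upper semicontinuous by compactness of $K$. It is continuous where $p\ne0$, because $0$ is interior to $K$, so a maximizer can be projected onto a nearby hyperplane and slightly shrunk. Since $d\ge2$, every $v$ is orthogonal to arbitrarily small nonzero $p$. Hence $F$ is the upper semicontinuous envelope of its restriction to $p\ne0$. Let $F_*$ be the lower envelope.

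A continuous $V$ is a \emph{subsolution} of \eqref{eq:pde} if, for every smooth $\varphi$, we have $\partial_\tau\varphi\le F(\nabla\varphi,\nabla^2\varphi)$ at each local maximum of $V-\varphi$ with $\tau>0$. It is a \emph{supersolution} if $\partial_\tau\varphi\ge F_*(\nabla\varphi,\nabla^2\varphi)$ at each such local minimum. As usual, it suffices to check strict extrema.

\begin{proposition}[Comparison principle; {\citealp[Theorem~2.1]{ggis}}]\label{prop:comp}
Suppose that, on $\{p\ne0\}$, the function $F$ is continuous, nondecreasing in $M$, bounded on bounded sets, and tends to $0$ as $(p,M)\to(0,0)$. Let $U$ be a subsolution and $V$ a supersolution of \eqref{eq:pde}. Suppose both are continuous on $\R^d\times[0,\tau_0)$ and Lipschitz in $x$, uniformly on compact time intervals. If $U\le V$ at $\tau=0$, then $U\le V$ everywhere.
\end{proposition}

Our $F$ satisfies these hypotheses. Define $V_\eps(x,n\eps^2)=\Gamma_\eps^n\psi_0(x)$ and $\bar V_\eps(x,n\eps^2)=\bar\Gamma_\eps^n\psi_0(x)$, and interpolate linearly in time. The following consequence of Lemma~\ref{lem:var} is proved in Appendix~\ref{app}.

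\begin{lemma}\label{lem:limit}
Every sequence $\eps\to0$ has a subsequence along which $V_\eps$ and $\bar V_\eps$ converge locally uniformly. Any such limits $V$ and $\bar V$ are continuous, $1$-Lipschitz in $x$, and equal to $\|x\|$ at $\tau=0$. Moreover, $V$ is a supersolution of \eqref{eq:pde}, and $(x,\tau)\mapsto\bar V(x,\tau/c_K)$ is a subsolution.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, first two claims]
Take a limit $\bar V$ with $\eps=\sqrt{1/T}$, along horizons that realize $\limsup\BA_T/\sqrt T$. Take a limit $V$ with $\eps=\sqrt{c_K/T}$, along horizons that realize $\liminf\GEQ_T/\sqrt T$. Lemma~\ref{lem:sandwich}, Lemma~\ref{lem:limit}, and Proposition~\ref{prop:comp} give
\[
\limsup_{T\to\infty}\frac{\BA_T}{\sqrt T}\le\bar V(0,1)\le V(0,c_K)\le\sqrt{c_K}\,\liminf_{T\to\infty}\frac{\GEQ_T}{\sqrt T}.
\]
The left side is thus finite, and the right side is positive by Lemma~\ref{lem:lower}. Both claims follow, since $\GEQ_T\le\BA_T$.
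\end{proof}

\subsection{The Planar Constant}
Call a planar convex body \emph{regular} if its boundary is smooth and has positive curvature.

\begin{proposition}[Anisotropic curve shortening; {\citealp{gageli}; \citealp[Chapter~3]{chou}}]\label{prop:flow}
Let $\gamma$ be a smooth positive function on the unit circle, and let $W_0$ be regular. There is a unique maximal smooth family of regular bodies $W_\tau$, $0\le\tau<\tau^*<\infty$, whose boundaries move inward with speed $\frac12\gamma(e)k$. Here $e$ is the unit tangent and $k$ is the curvature. The bodies shrink to a point as $\tau\uparrow\tau^*$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, last claim]
Let $\ell$ be the common limit, and take limits $V,\bar V$ as in Lemma~\ref{lem:limit}. Lemma~\ref{lem:sandwich} with $T=\lfloor\tau/\eps^2\rfloor$ gives
\begin{equation}\label{eq:ell}
V(0,\tau)\le\ell\sqrt\tau\le\bar V(0,\tau).
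\end{equation}
Apply Proposition~\ref{prop:flow} with $\gamma$ even and $W_0$ origin-symmetric. By uniqueness, every $W_\tau$ is symmetric, so the bodies shrink to the origin. The element $k\,ds$ is the change in tangent angle, so area decreases at the constant rate $\frac12\int\gamma$, integrated over the unit circle. Let $\rho(e)=\max\{r:re\in K\}$. Then
\begin{equation}\label{eq:area}
\tau^*=\frac{\area(W_0)}{\frac12\int\gamma},\qquad\area(K)=\frac12\int\rho^2 .
\end{equation}

Let $\nu(\cdot,\tau)$ be the norm with unit ball $W_\tau$. It is smooth in $(x,\tau)$ for $x\ne0$. Let $e$ be a unit vector orthogonal to $\nabla\nu$, and put $J=\frac12e^\top\nabla^2\nu\,e\ge0$. On $\partial W_\tau$, the inward speed is $\partial_\tau\nu/\|\nabla\nu\|_2$ and the curvature is $2J/\|\nabla\nu\|_2$. So $\partial_\tau\nu=\gamma(e)J$ there. By homogeneity, for all $x\ne0$,
\[
\partial_\tau\nu=\nu^2\gamma(e)J,\qquad F(\nabla\nu,\nabla^2\nu)=\rho(e)^2J .
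\]
Let $\chi$ be smooth, nondecreasing, Lipschitz, and constant near $0$. Then $U=\chi(\nu)$ is smooth, and it is Lipschitz in $x$ uniformly on compact subintervals of $[0,\tau^*)$. Where $\chi'(\nu)=0$, we also have $\chi''(\nu)=0$, so $\partial_\tau U$, $\nabla U$, and $\nabla^2U$ all vanish. Where $\chi'(\nu)>0$, the identity $F(ap,aM+bpp^\top)=aF(p,M)$ for $a>0$ gives
\begin{equation}\label{eq:sign}
\partial_\tau U-F(\nabla U,\nabla^2U)=\chi'(\nu)\big(\nu^2\gamma(e)-\rho(e)^2\big)J .
\end{equation}
Fix $\delta\in(0,1)$. We use this construction twice.

First, take $\gamma\ge\rho^2$ and $W_0\subseteq D$. Choose $\chi$ equal to $1+\delta$ on $[0,1]$, with $\chi(s)\ge s$ for all $s\ge0$. By \eqref{eq:sign}, $U$ is a supersolution, and $U(x,0)\ge\|x\|$. Since $c_K=1$, Proposition~\ref{prop:comp} gives $\bar V(0,\tau)\le1+\delta$ for $\tau<\tau^*$. As $\delta$ is arbitrary, \eqref{eq:ell} yields $\ell\sqrt{\tau^*}\le1$.

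Second, take $\gamma\le\rho^2$ and $W_0\supseteq D$. Choose $\chi$ equal to $1-\delta$ on $[1,\infty)$, with $\chi(s)\le s$ for all $s\ge0$. Now $U$ is a subsolution and $U(x,0)\le\|x\|$. Hence $V(\cdot,\tau)\ge1-\delta$ on $\partial W_\tau$. Letting $\tau\uparrow\tau^*$ gives $V(0,\tau^*)\ge1-\delta$, and \eqref{eq:ell} yields $\ell\sqrt{\tau^*}\ge1$.

In both cases, $\gamma$ can be taken uniformly close to $\rho^2$, and $W_0$ close to $D$ in Hausdorff distance. By \eqref{eq:area}, $\tau^*$ then tends to $\area(D)/\area(K)$. Therefore $\ell^2=\area(K)/\area(D)$.
\end{proof}

\section{Applications}\label{sec:app}
We now determine how much is lost by solving BA or GEQ through the usual reduction to regret. Let
\[
\mathfrak R_T(C)=\sup\ \E\Big\|\sum_{t=1}^T\eta_t\,z_t(\eta_1,\dots,\eta_{t-1})\Big\|,
\]
where the $\eta_t$ are independent uniform signs and the supremum is over $C$-valued functions $z_t$.

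\begin{proposition}[\citealp{rst15}]\label{prop:rad}
For compact symmetric convex $C$, \ $\mathfrak R_T(C)\le\RM_T(C)\le2\,\mathfrak R_T(C)$.
\end{proposition}

\begin{corollary}\label{cor:rm}
In every geometry and for every $T\ge1$,
\[
\max\big\{\GEQ_T,\ L\sqrt{T/2}\big\}\le\RM_T(K)\le48\,\GEQ_T+2L\sqrt T .
\]
If $K=LD$, so that one norm measures both payoffs and errors, then $\RM_T(K)\le60\,\GEQ_T$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:rm}]
Run an RM strategy on the gains $-g_t$ and play $\theta_t=w_t$. Legality gives $\|\sum_tg_t\|\le\Reg_T$, so $\GEQ_T\le\RM_T(K)$. Taking every $z_t$ equal to a longest vector of $K$, Khintchine's inequality gives $\RM_T(K)\ge\mathfrak R_T(K)\ge L\sqrt{T/2}$.

Let $H$ be the hyperplane of Lemma~\ref{lem:lower}. The decomposition \eqref{eq:split} and the bound $\E|\sum_t\eta_ty_t|\le\sqrt T$ give $\mathfrak R_T(K)\le2\,\mathfrak R_T(K\cap H)+L\sqrt T$. By Proposition~\ref{prop:rad} and Lemma~\ref{lem:lower},
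\[
\RM_T(K)\le4\,\RM_T(K\cap H)+2L\sqrt T\le48\,\GEQ_T+2L\sqrt T .
\]
If $K=LD$, then $\lambda=L$, and Lemma~\ref{lem:lower} gives $L\sqrt T\le6\,\GEQ_T$.
\end{proof}

\citet{lee} noted that GEQ is strictly easier than RM in one dimension. Corollary~\ref{cor:rm} shows that, with a single norm, this is the only exception. With two norms, a gap appears in every dimension.

\begin{corollary}\label{cor:ell}
Let $D$ be the Euclidean unit ball, and let $K$ be an ellipsoid with semi-axes $\lambda_1\ge\dots\ge\lambda_d>0$. Then
\[
\BA_T\asymp\GEQ_T\asymp\lambda_1+\sqrt{\lambda_1\lambda_2T},\qquad\RM_T(K)\asymp\lambda_1\sqrt T .
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:ell}]
Every hyperplane $H$ contains a line in the span of the two longest axes, so $\rad(K\cap H)\ge\lambda_2$. Equality holds when $H$ is orthogonal to the longest axis. For that hyperplane, orthogonality of martingale increments gives $\mathfrak R_T(K\cap H)\le\lambda_2\sqrt T\le\sqrt{\lambda_1\lambda_2T}$. Now apply Proposition~\ref{prop:rad}, Theorem~\ref{thm:rate}, and Corollary~\ref{cor:rm}.
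\end{proof}

\begin{remark}
Taking $\lambda_2=\lambda_1/T$ makes $\RM_T(K)/\BA_T$ of order $\sqrt T$. This is the largest possible gap, by Corollary~\ref{cor:rm} and $\GEQ_T\ge L$. For an example with exact constants, take two objectives on different scales: $K=[-1,1]\times[-\delta,\delta]$, with error measured in $\ell_\infty$. By Theorem~\ref{thm:sharp}, every target satisfying Assumption~\ref{as:ba} can be approached with cumulative error $(1+o(1))\sqrt{\delta T}$, and this is optimal in the worst case. The minimax regret is at least $\sqrt{T/2}$ for every $\delta$.
\end{remark}

\section{Discussion}
Approachability and GEQ have the same minimax rate in every geometry. Composing Algorithms~\ref{alg:red} and~\ref{alg:barrier} attains this rate, given a halfspace oracle and an optimal regret minimizer on one hyperplane section.

Two questions remain open. First, for $d\ge3$ and $K$ not an ellipsoid, we only show that the asymptotic ratio $\BA_T/\GEQ_T$ lies between $1$ and $\sqrt2$. Second, our lower bounds, like the oracle guarantees in \citet{lee}, concern the worst problem in a class. A particular target may be easier, and we do not claim a reduction that preserves the rate of each instance in the sense of \citet{dann}.

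\appendix
\section{Deferred Proof for Section~\ref{sec:sharp}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
\emph{Compactness.} All iterates are $1$-Lipschitz for $\|\cdot\|$. They are therefore $C$-Lipschitz for $\|\cdot\|_2$, with $C$ depending only on $D$. Let $R=\max_{v\in K}\|v\|_2$, fix $x_0$, and put $q(x)=\|x-x_0\|_2^2$. A minimum is at most a mean, so $\bar\Gamma_\eps q\le q+\eps^2R^2$. Any $C$-Lipschitz $\psi$ satisfies
\[
\psi\le\psi(x_0)+C\Big(\frac q{2\delta}+\frac\delta2\Big)\qquad\text{for every }\delta>0 .
\]
Applying $\bar\Gamma_\eps^n$ and taking $\delta=R\eps\sqrt n$ gives
\[
\psi(x_0)\le\Gamma_\eps^n\psi(x_0)\le\bar\Gamma_\eps^n\psi(x_0)\le\psi(x_0)+CR\sqrt{n\eps^2}.
\]
Thus $V_\eps$ and $\bar V_\eps$ are uniformly $\frac12$-H\"older in time. The Arzel\`a--Ascoli theorem gives subsequential limits with the stated regularity and initial values.

\emph{The subsolution property.} Suppose $\bar V-\varphi$ has a strict local maximum at $(x,\tau)$ with $\tau>0$. Put $p=\nabla\varphi(x,\tau)$ and $M=\nabla^2\varphi(x,\tau)$. We must show that $\partial_\tau\varphi(x,\tau)\le c_KF(p,M)$.

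Maximize $\bar V_\eps-\varphi$ over a small closed neighborhood of $(x,\tau)$, with time restricted to multiples of $\eps^2$. The maximizers $(x_\eps,\tau_\eps)$ converge to $(x,\tau)$. Put $\varphi_\eps=\varphi(\cdot,\tau_\eps-\eps^2)$. For small $\eps$, on the set $x_\eps+2\eps K$,
\[
\bar V_\eps(\cdot,\tau_\eps-\eps^2)\le\varphi_\eps+(\bar V_\eps-\varphi)(x_\eps,\tau_\eps).
\]
The operator $\bar\Gamma_\eps$ at $x_\eps$ uses only values on this set. Applying it to both sides gives
\begin{equation}\label{eq:dpp}
\varphi(x_\eps,\tau_\eps)\le\bar\Gamma_\eps\varphi_\eps(x_\eps).
\end{equation}
Let $p_\eps=\nabla\varphi_\eps(x_\eps)$, so that $p_\eps\to p$. Uniformly over $z\in2K$, Taylor's theorem gives
\begin{equation}\label{eq:exp}
\frac{\varphi_\eps(x_\eps+\eps z)-\varphi(x_\eps,\tau_\eps)}{\eps^2}
=\frac{\ip{p_\eps}z}{\eps}+\frac12z^\top Mz-\partial_\tau\varphi(x,\tau)+o(1).
\end{equation}
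Suppose for contradiction that $\partial_\tau\varphi(x,\tau)>\beta>c_KF(p,M)$. By \eqref{eq:dpp} and \eqref{eq:exp}, for small $\eps$ there is a random vector $X_\eps$ in $K$ such that $Z_\eps=X_\eps-\E X_\eps$ satisfies
\[
\eps^{-1}\ip{p_\eps}{Z_\eps}+\tfrac12Z_\eps^\top MZ_\eps\ge\beta\qquad\text{almost surely.}
\]
Taking expectations gives $\frac12\E[Z_\eps^\top MZ_\eps]\ge\beta$. The same inequality bounds the mean-zero variable $\ip{p_\eps}{Z_\eps}$ below by $-O(\eps)$, so $\E|\ip{p_\eps}{Z_\eps}|=O(\eps)$.

Since $K$ is compact, a subsequence of $X_\eps$ converges in law to some $X$ in $K$. Then $Z=X-\E X$ satisfies $\ip pZ=0$ almost surely and $\frac12\E[Z^\top MZ]\ge\beta$. This contradicts Lemma~\ref{lem:var}.

\emph{The supersolution property.} At a strict local minimum of $V-\varphi$, the argument for \eqref{eq:dpp} with the inequalities reversed gives $\varphi(x_\eps,\tau_\eps)\ge\Gamma_\eps\varphi_\eps(x_\eps)$. Let $v$ attain the maximum defining $F(p_\eps,M)$. Using \eqref{eq:exp} with $z=\pm v$ gives $\partial_\tau\varphi(x,\tau)\ge F(p_\eps,M)-o(1)$. Letting $\eps\to0$ yields $\partial_\tau\varphi(x,\tau)\ge F_*(p,M)$.
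\end{proof}

\end{document}
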